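# The Minimax Sample Complexity of Deep Q-Learning with Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Wang, Xie and Yang (2019) bound the error of deep Q-learning under two assumptions: the Bellman operator maps ReLU networks to compositions of Hölder functions, and a discounted concentration coefficient $\phi$ is finite. We determine how far their bound can be improved. Let the compositional class have entropy exponent $\nu$ and satisfy a simple condition on its architecture. For small $\varepsilon$, the number of transitions needed to find an $\varepsilon$-optimal policy is then of order
$$\phi^2\cdot|\mathcal A|\cdot(1-\gamma)^{-\max\{4,\,1+\nu\}}\cdot\varepsilon^{-2-\nu}.$$
Our upper and lower bounds match up to constants, apart from a factor polylogarithmic in the horizon at $\nu=3$. For a plain Hölder class of smoothness at most one, the same formula holds with $\log|\mathcal A|$ in place of $|\mathcal A|$. Since $\phi^2\ge|\mathcal A|$ always, composition raises the cost of the action space from nearly linear to quadratic. The exponent can be arbitrarily close to two even for a learner with a simulator. We also obtain matching bounds for zero-sum Markov games.

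## 1 Introduction

The deep Q-network (DQN) of Mnih et al. (2015) represents the value of each action by an output of a neural network. A standard statistical analysis of this method is due to Fan, Wang, Xie and Yang (2019), hereafter FWXY. They assume that Bellman updates are compositions of smooth functions of few variables, a structure that lets deep networks avoid the curse of dimensionality.

Normalize values to $[-1,1]$, let $H=1/(1-\gamma)$, and let $\nu$ be the entropy exponent of the compositional class. Counted over all iterations, Theorem 4.4 of FWXY yields an $\varepsilon$-optimal policy from
$$\widetilde O\big(\phi^{2+\nu}\,|\mathcal A|^{2+\nu}\,H^{5+2\nu}\,\varepsilon^{-2-\nu}\big)\tag{1.1}$$
transitions. The exponent of $\varepsilon$ is that of nonparametric regression, and FWXY regard their rate as optimal for this reason. That comparison does not address the other three factors, which have no counterpart in regression. Two difficulties arise in determining them.

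First, the action space enters the analysis twice. The data must cover every action, which forces $\phi^2\ge|\mathcal A|$, and one function must be learned per action. In a tabular problem these are the same cost, so the second appearance looks like a loose union bound. We show that it is loose for Hölder functions and unavoidable for compositions, even when the two classes have the same entropy exponent.

Second, coverage, noise and resolution all depend on how long a policy stays in the region where it errs. The worst duration changes with the smoothness, and so does the exponent of the horizon.

We make three contributions. We determine the minimax sample complexity under the assumptions of FWXY, jointly in $\phi$, $|\mathcal A|$, $H$ and $\varepsilon$. We show that the second factor $|\mathcal A|$ is caused by composition: it becomes logarithmic for Hölder classes, and it nearly survives adaptive sampling. Finally, we extend the matching bounds to the games for which FWXY proposed Minimax-DQN.

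### 1.1 Related Works

Lower bounds on the exponent of the sample size in nonparametric reinforcement learning appear in Chen and Qi (2022), Zhao and Lai (2023), Chen et al. (2026) and Haußmann et al. (2026). For regression over compositions, the optimal exponent is due to Schmidt-Hieber (2020). We use his method of passing small bumps through the outer layers.

For contextual bandits, Perchet and Rigollet (2013) obtain nearly linear dependence on the number of actions under Hölder rewards. Agarwal et al. (2012) show that worst-case finite classes $\mathcal F$ require both $|\mathcal A|$ and $\log|\mathcal F|$, up to a logarithm. Neither result decides the question for a fixed compositional class. To our knowledge, the separation proved here and the transition at $\nu=3$ are new.

The closest work on the horizon is Xi and Xie (2026). For finite Bellman-complete classes with bounded density ratios, they prove that batch learning needs order $H^2$ samples, while order $H$ suffices with a simulator. The gap arises because batch data can hide the conditional variances. We observe that closedness over ReLU networks makes these variances learnable from batch data. Lemma 6.3(b) is a version of their residual-dependent total-variance inequality, which builds on Azar et al. (2013). Both papers use hard instances with a tunable exit probability, as we do. Lemma 6.3(a) is the performance bound of Xie and Jiang (2020).

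Our estimator tests the Bellman residual on sets where it is large. This idea comes from the disagreement-based regression of Amortila et al. (2024), and we apply it at all scales at once. The tests are betting tests in the sense of Waudby-Smith and Ramdas (2024). The simulator construction is inspired by bit-probe schemes for set membership (Buhrman et al., 2002).

### 1.2 Notation

The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the function class. They never depend on $n,\varepsilon,\gamma,\phi$ or $|\mathcal A|$. A *dyadic* number is an element of $\{1,\frac12,\frac14,\dots\}$. We write $\mathcal X=\mathcal S\times\mathcal A$, and $\operatorname{pr}U$ for the projection of $U\subseteq\mathcal X$ onto $\mathcal S$.

## 2 Background

### 2.1 Reinforcement Learning

We consider a Markov decision process (MDP) with states $\mathcal S=[0,1]^r$, a finite action set with $|\mathcal A|\ge2$, transition kernel $P$, and discount $\gamma\in[1/2,1)$. Rewards lie in $[-1/H,1/H]$ and have conditional mean $\bar R$, so all values lie in $[-1,1]$. For $V:\mathcal S\to[-1,1]$ and $f:\mathcal X\to[-1,1]$, put
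$$\mathcal TV=\bar R+\gamma PV,\qquad V_f=\max_af(\cdot,a),$$
$$e_f=\mathcal TV_f-f,\qquad w_f=P(V_f^2)-(PV_f)^2.$$
Thus $e_f$ is the Bellman residual and $w_f$ is the conditional variance of the next value. The optimal action-value function $Q^*$ has zero residual.

A learner observes $n$ independent transitions $(X_i,R_i,S_i')$ with $X_i\sim\sigma$. It returns a stationary, possibly randomized, policy $\hat\pi$. As in FWXY, its loss is $\|Q^*-Q^{\hat\pi}\|_{1,\mu}$, for a distribution $\mu$ on $\mathcal X$.

### 2.2 Compositions of Hölder Functions

The $\beta$-Hölder norm is the sum of the supremum norms of the derivatives of order at most $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder seminorms of those of order $k$.

**Definition 2.1 (Compositional Class).** Fix an architecture $(p_j,t_j,\beta_j)_{j\le q}$ with $p_1=r$ and $t_j\le p_j$, and a radius $L\ge1$. The class $\mathcal G$ consists of the maps $g_q\circ\dots\circ g_1$, where $g_j:[0,1]^{p_j}\to[0,1]^{p_{j+1}}$ for $j<q$ and $g_q:[0,1]^{p_q}\to[-1,1]$. Each component of $g_j$ depends on at most $t_j$ coordinates and has $\beta_j$-Hölder norm at most $L$. We set
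$$\mathcal G_0=\{f:f(\cdot,a)\in\mathcal G\text{ for all }a\},\qquad \omega_j=\prod_{l>j}\min\{\beta_l,1\},\qquad \nu=\max_j\frac{t_j}{\beta_j\omega_j}.$$

The rate $n^{(\alpha^*-1)/2}$ in the proof of FWXY equals $n^{-1/(2+\nu)}$. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact in the supremum norm. Its covering numbers in that norm satisfy
$$\log\mathcal N(x,\mathcal G)\lesssim x^{-\nu},\qquad 0<x\le1.\tag{2.1}$$
Indeed, a $\beta$-Hölder ball in $t$ variables has log covering number $O(x^{-t/\beta})$ (Kolmogorov and Tikhomirov, 1959). Moving each $g_j$ by at most $(cx)^{1/\omega_j}$ moves the composition by at most $x$.

**Definition 2.2 (Gated Class).** The class $\mathcal G$ is *gated* if there are layers $j_0<j_*$ such that $j_*$ attains the maximum defining $\nu$, and
$$t_{j_0}\ge2,\qquad p_j\ge t_{j_*}+1\ \ (j\le j_0),\qquad p_j\ge t_{j_*}\ \ (j\le j_*).$$

In words, some layer before the hardest one can combine two coordinates. Every $\nu>0$ arises from a gated class with $r=2$: take the functions $g_2(g_1(s_1,s_2))$ with $\beta_2=1/\nu$ and $\beta_1$ large.

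## 3 Understanding the Cost of Deep Q-Learning

We first explain the result informally, and then state the algorithm.

Divide the state space into about $|\mathcal A|$ slabs, and let each action matter on one slab only. For a Hölder function, shrinking the relevant region also shrinks the number of unknowns, so all actions together are about as hard as one. For a composition, the inner layer can select the slab using $s_2$, while the outer layer carries an arbitrary function of $s_1$. Each action then keeps all of its unknowns, but only a $1/|\mathcal A|$ fraction of its samples is informative. The total number of unknowns at resolution $x$ is $\Lambda x^{-\nu}$, with $\Lambda\approx1$ in the first case and $\Lambda\approx|\mathcal A|$ in the second.

Now take a region in which a policy spends $M\le H$ discounted steps. A residual of size $\varepsilon/M$ matters there. We will see that the typical variance in the region is at most of order $1/M$, and that its mass under $\sigma$ can be as small as $M^4/(H^4\phi^2)$. This suggests the sample size
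$$\frac{H^4\phi^2}{M^4}\cdot\frac{1/M}{(\varepsilon/M)^2}\cdot\Lambda\Big(\frac M\varepsilon\Big)^{\nu}=\phi^2\Lambda H^4M^{\nu-3}\varepsilon^{-2-\nu}.\tag{3.1}$$
Short visits are the hardest when $\nu<3$, and long visits when $\nu>3$.

To attain (3.1) for every $M$, an estimator must work at every resolution and exploit small variances. The following one does both. Its inputs are specified in §6.1 and depend only on $\mathcal G$, $\mathcal A$ and $\gamma$.

**Algorithm 1 (Multiscale Residual Testing).**

*Input:* the data and, for each dyadic $x$, a finite family $\mathcal U_x$ of subsets of $\mathcal X$ and a threshold $\ell_x$.

1. Put $Z_i(f)=R_i+\gamma V_f(S_i')-f(X_i)$. Let $\mathcal L_x$ be the set of dyadic numbers in $[x/384,1/8]$.
2. Accept $f\in\mathcal G_0$ if, for all dyadic $x$, all $U\in\mathcal U_x$, all $\eta\in\mathcal L_x$ and both signs $\varsigma=\pm1$,
$$\sum_{i=1}^n\log\big[1+\varsigma\eta\,\mathbf 1_U(X_i)Z_i(f)\big]\le\ell_x.$$
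3. Choose an accepted $\hat f$, or any $\hat f\in\mathcal G_0$ if none is accepted.

*Output:* a greedy policy $\hat\pi$ of $\hat f$.

The statistics are continuous in $f$ and $\mathcal G_0$ is compact, so $\hat f$ can be chosen measurably. We make no claim of computational efficiency.

## 4 Theoretical Results

**Assumption 4.1 (Closedness).** For every continuous $V:\mathcal S\to[-1,1]$, we have $\mathcal TV\in\mathcal G_0$.

This is Assumption 4.2 of FWXY, imposed for networks of every size, as their theorem requires when $n$ grows and the MDP is fixed. The two forms are equivalent because ReLU networks are dense in the continuous functions and $\mathcal G_0$ is closed. Our lower bounds hold a fortiori when the assumption is imposed for one network size only.

**Assumption 4.2 (Concentration Coefficients).** Start the MDP from a state-action pair with law $\mu$. Let $\kappa(m)$ be the supremum, over all sequences of policies, of the $L_2(\sigma)$ norm of the density with respect to $\sigma$ of the state-action pair at time $m$. Then
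$$(1-\gamma)^2\sum_{m\ge1}\gamma^{m-1}m\,\kappa(m)\le\phi.$$

This is Assumption 4.3 of FWXY; see also Munos and Szepesvári (2008). Always playing the action of least $\sigma$-mass shows that $\kappa(m)^2\ge|\mathcal A|$, and hence $\phi^2\ge|\mathcal A|$.

Let $n^*(\varepsilon)$ be the least $n$ for which some learner has loss at most $\varepsilon$ with probability at least $0.95$, on every instance satisfying both assumptions. Put
$$\mathfrak n(\varepsilon)=\phi^2H^{\max\{4,\,1+\nu\}}\varepsilon^{-2-\nu}.$$
Let $\iota=\log^5(2H)$ if $\nu=3$, and $\iota=1$ otherwise. In all lower bounds, the radius $L$ is assumed to exceed a constant determined by the architecture.

**Theorem 4.3 (Compositional Classes).**

(a) For every class $\mathcal G$ and every $\varepsilon\le1$, Algorithm 1 has loss at most $\varepsilon$ with probability at least $0.95$ whenever $n\ge C\iota\,|\mathcal A|\,\mathfrak n(\varepsilon)$.

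(b) If $\mathcal G$ is gated, $\phi\ge4\sqrt{|\mathcal A|}$ and $\varepsilon\le c|\mathcal A|^{-C}$, then
$$n^*(\varepsilon)\ge c\,|\mathcal A|\,\mathfrak n(\varepsilon).$$
This holds even if the learner knows $\mu$, $\sigma$ and the rewards.

**Theorem 4.4 (Hölder Classes).** Let $q=1$, $t_1=r$ and $\beta_1\le1$, so that $\nu=r/\beta_1$. If $\phi\ge4\sqrt{|\mathcal A|}$ and $\varepsilon\le c$, then
$$c\log|\mathcal A|\cdot\mathfrak n(\varepsilon)\le n^*(\varepsilon)\le C\iota\log|\mathcal A|\cdot\mathfrak n(\varepsilon).$$

Thus the exponents of $\phi$, $|\mathcal A|$ and $H$ in (1.1) can be lowered to $2$, $1$ and $\max\{4,1+\nu\}$, and no further. As $\nu\to0$, the exponents in the optimal error approach those of $\phi H^2\sqrt{|\mathcal A|/n}$. The prefactor $\phi/(1-\gamma)^2$ of FWXY is therefore correct in the smooth limit, and only there.

The term $H^4$ comes from the weights in Assumption 4.2, which permit poor coverage of the first few steps. It binds every learner. It is distinct from the $H^4$ bound that Xi and Xie (2026) prove for the last iterate of fitted Q-iteration.

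For a concrete comparison, fix $\gamma$ and take coverage of the best possible order, $\phi^2=16|\mathcal A|$. Lipschitz functions of one variable need $\Theta(|\mathcal A|\log|\mathcal A|/\varepsilon^3)$ samples. Lipschitz functions of an unknown $2$-Hölder function of two variables also have $\nu=1$, but need $\Theta(|\mathcal A|^2/\varepsilon^3)$.

Some restriction on $\varepsilon$ in terms of $|\mathcal A|$ is necessary in Theorem 4.3(b), because every compositional class lies in a Hölder ball covered by Theorem 4.4. Both theorems are proved in §6.

## 5 Extensions to Simulators and Zero-Sum Markov Games

### 5.1 Adaptive Sampling

One might hope to remove the second factor $|\mathcal A|$ by better exploration. To test this, we let the learner make $n$ adaptive queries $(s,a)\in\mathcal X$, each of which returns a reward and a next state.

**Theorem 5.1.** Fix $\nu\ge1$ and an integer $D\ge1$. Let $\mathcal G$ have the architecture
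$$(p_j)=(2,D+1,D+1,1),\quad(t_j)=(2,1,D+1,1),\quad(\beta_j)=(2,1/\nu,D+1,1),$$
which is gated and has exponent $\nu$. Let $|\mathcal A|\ge2^{D+6}$, $\phi=4\sqrt{|\mathcal A|}$ and $\varepsilon\le c|\mathcal A|^{-3/\nu}$. Suppose an adaptive learner has loss at most $\varepsilon$ with probability at least $0.95$ on every instance satisfying Assumptions 4.1 and 4.2. Then
$$n\ge c\,|\mathcal A|^{2-1/D}H^{1+\nu}\varepsilon^{-2-\nu}.$$

For $\nu>3$, or for fixed $\gamma$, a simulator therefore saves at most a factor of order $|\mathcal A|^{1/D}$ over batch data on this class. The proof is in §B.

### 5.2 Two-Player Zero-Sum Games

Let a minimizing opponent have a finite action set $\mathcal B$, and read both assumptions with the joint action set $\mathcal A\times\mathcal B$. The loss is $\|Q^*-Q^{\hat\pi,\mathrm{br}}\|_{1,\mu}$, where $Q^*$ is the minimax action-value function and $\mathrm{br}$ is a best response to $\hat\pi$. This is the setting of Theorem 5.4 of FWXY.

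**Theorem 5.2.** Both parts of Theorem 4.3 hold for such games, with $|\mathcal A||\mathcal B|$ in place of $|\mathcal A|$ throughout. In Algorithm 1, $V_f(s)$ becomes the value of the matrix game $f(s,\cdot,\cdot)$, and $\hat\pi$ is a maximin policy for $\hat f$.

The proof is in §C.

## 6 Proof of the Main Theorems

The four lemmas of this section are proved in §A.

### 6.1 Upper Bounds

Let $\Lambda=|\mathcal A|$ for Theorem 4.3 and $\Lambda=\log|\mathcal A|$ for Theorem 4.4. The two cases differ only in the first lemma.

**Lemma 6.1 (Test Families).** For each dyadic $x$, there are a finite family $\mathcal U_x$ of Borel subsets of $\mathcal X$ and a finite set $\mathcal V_x$ of continuous functions $\mathcal S\to[-1,1]$. They depend only on $\mathcal G,\mathcal A,\gamma$ and satisfy $\log(|\mathcal U_x||\mathcal V_x|)\lesssim\Lambda x^{-\nu}$. Under Assumption 4.1, for all $f\in\mathcal G_0$, $\varsigma=\pm1$ and $v\in(0,1]$:

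(a) some $V\in\mathcal V_x$ satisfies $\|V-V_f\|_\infty\le x/8$;

(b) some $U\in\mathcal U_x$ satisfies
$$U\subseteq\{\varsigma e_f\ge x/2,\ w_f\le v+x\},\qquad \operatorname{pr}U\supseteq\operatorname{pr}\{\varsigma e_f>x,\ w_f\le v\}.$$

We run Algorithm 1 with these families and with
$$\ell_x=\log\big(160\,|\mathcal U_x||\mathcal V_x||\mathcal L_x|/x\big)\lesssim\Lambda x^{-\nu}.$$

**Lemma 6.2 (One-step Error).** With probability at least $0.95$, the function $Q^*$ is accepted and the following holds. For every accepted $f$, every dyadic $x$, both signs, and every $v$ with $\max\{x,H^{-2}\}\le v\le1$, the set in Lemma 6.1(b) satisfies
$$\sigma(U)\lesssim v\Lambda x^{-2-\nu}/n.$$

For a policy $\pi$, let $(Y_m)_{m\ge0}$ be its state-action chain started from $Y_0\sim\mu$. Define
$$d^\pi=\sum_{m\ge1}\gamma^m\operatorname{Law}(Y_m),\qquad \mathcal E_f(\pi)=\int|e_f|\,\mathrm d d^\pi,\qquad (\pi f)(s)=\sum_a\pi(a|s)f(s,a).$$
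We say that $\pi$ is *below* $f$ if $\pi f\le V_f$, and *above* $f$ if $\pi f\ge V_f$. In an MDP every policy is below $f$, and a greedy policy is also above it.

**Lemma 6.3 (Error Propagation).** Let $f:\mathcal X\to[-1,1]$ be measurable.

(a) If $\pi_1$ is below $f$ and $\pi_2$ is above $f$, then $\int(Q^{\pi_1}-Q^{\pi_2})\,\mathrm d\mu\le\mathcal E_f(\pi_1)+\mathcal E_f(\pi_2)$.

(b) If $\pi$ is below or above $f$, then $\int w_f\,\mathrm dd^\pi\le12+4\mathcal E_f(\pi)$.

(c) If Borel sets $B,U$ satisfy $\operatorname{pr}B\subseteq\operatorname{pr}U$, then $\max\{d^\pi(B)^2,d^\pi(B)^4\}\le4H^4\phi^2\sigma(U)$ for every $\pi$.

*Proof of the upper bounds.* Work on the event of Lemma 6.2. Fix an accepted $f$ and a policy $\pi$ below or above it. Write $\mathcal E=\mathcal E_f(\pi)\le2H$ and $W=12+4\mathcal E$. By Lemma 6.3(a), applied to an optimal policy and $\hat\pi$, it suffices to prove $\mathcal E\le\varepsilon/2$.

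**Step (i).** We bound the time spent in each level set of the residual. Fix a dyadic $x$ and a sign $\varsigma$. Let $B=\{x<\varsigma e_f\le2x\}$, and suppose that $M=d^\pi(B)>0$. Put $v=\min\{1,2W/M\}$.

Since $M\le H$ and $xM\le\mathcal E$, we have $v\ge\max\{x,H^{-2}\}$. Lemma 6.3(b), Markov's inequality and $w_f\le1$ give $d^\pi(B\cap\{w_f\le v\})\ge M/2$. Lemmas 6.3(c) and 6.2 then yield
$$\max\{M^2,M^4\}\lesssim H^4\phi^2\,v\Lambda x^{-2-\nu}/n.$$
Because $v\le2W\min\{1,1/M\}$, it follows that
$$\max\{M^2,M^5\}\le(x_1/x)^{2+\nu},\qquad\text{where}\quad x_1^{2+\nu}=CWH^4\phi^2\Lambda/n.\tag{6.1}$$

**Step (ii).** Since $|e_f|\le2$, the quantity $\mathcal E$ is at most the sum of $2xM$ over all dyadic $x$ and both signs. Put $x_0=x_1H^{-5/(2+\nu)}$. By (6.1) and $M\le H$,
$$xM\le\begin{cases}xH,&x\le x_0,\\ x_1(x_1/x)^{(\nu-3)/5},&x_0<x<x_1,\\ x_1(x_1/x)^{\nu/2},&x\ge x_1.\end{cases}$$
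If $\nu\ne3$, all three sums are geometric, and their total is $O(x_1H^{(\nu-3)_+/(2+\nu)})$. If $\nu=3$, the middle range has at most $1+\log_2H$ terms. In either case,
$$\mathcal E\le C\big(\iota\,W\Lambda\phi^2H^{\max\{4,1+\nu\}}/n\big)^{1/(2+\nu)}.$$
When $n\ge C'\iota\Lambda\,\mathfrak n(\varepsilon)$ with $C'$ large, the right side is at most $\varepsilon W/32\le3\varepsilon/8+\mathcal E/8$. Hence $\mathcal E\le3\varepsilon/7$. ∎

The output can also be taken to be a Q-network. Approximating $\hat f$ uniformly within $\varepsilon/H$ by a ReLU network bounded by one changes the residual by at most $2\varepsilon/H$. The bound on $\mathcal E$ holds for all policies at once, so the greedy policy of that network has loss at most $5\varepsilon$.

### 6.2 Lower Bounds

**Step (i). From functions to MDPs.** Fix $M\in[2,H]$ and $\varepsilon\le1/12800$, and put $\delta=3200\varepsilon/M\le1/(4M)$. Let $\lambda_0,\lambda_-,\lambda_+$ be the uniform distributions on
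$$\mathcal S_0\subseteq\{s_1\le0.5\},\qquad\mathcal S_-=\{0.75\le s_1\le0.8\},\qquad\mathcal S_+=\{s_1\ge0.9\},$$
where $\mathcal S_0$ is chosen in Step (ii). An *index* is a measurable function $u:\mathcal X\to[0,1]$ that takes values in $\{0,\delta\}$ over $\mathcal S_0$, in $[1/4,1/2]$ over $\mathcal S_-$, and in $[3/4,1]$ over $\mathcal S_+$.

Fix smooth functions $\chi_0,\chi_+:[0,\infty)\to[0,1]$ as follows. The function $\chi_0$ is $1$ on $[0,1/8]$ and $0$ from $1/4$ on. The function $\chi_+$ is $0$ on $[0,1/2]$ and $1$ from $3/4$ on. Put $\chi_-=1-\chi_0-\chi_+$. At a pair with index value $u$, the reward is $\chi_+(u)/H$ and the next state has law
$$P_u=\chi_0(u)\Big[\Big(1-\frac1M-u\Big)\lambda_0+\Big(\frac1{2M}+u\Big)\lambda_++\frac1{2M}\lambda_-\Big]+\chi_-(u)\lambda_-+\chi_+(u)\lambda_+.$$
With $\zeta=4|\mathcal A|M^4/(H^4\phi^2)\le1/4$, let
$$\mu=\lambda_0\otimes\mathrm{Unif}(\mathcal A),\qquad\sigma=\Big[\zeta\lambda_0+\frac{1-\zeta}2(\lambda_-+\lambda_+)\Big]\otimes\mathrm{Unif}(\mathcal A).$$
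Finally, let $\rho(\pi)$ be the probability that $u(s,a)=\delta$ when $s\sim\lambda_0$ and $a\sim\pi(\cdot|s)$, and let $\rho^*=\max_\pi\rho(\pi)$.

**Lemma 6.4 (Embedding).** For every index $u$, the following hold.

(a) For $|V|\le1$, we have $\mathcal TV=F_V\circ u$ with $F_V:[0,\infty)\to[-1,1]$ smooth. Each derivative of $F_V$ is bounded independently of $V$, $M$ and $\gamma$.

(b) Assumption 4.2 holds.

(c) Every policy $\pi$ has loss at least $16\varepsilon(\rho^*-\rho(\pi))$.

(d) At index values $z\in[0,\delta]$ the reward is zero, and both $\mathrm{KL}(P_z\|P_0)$ and $\mathrm{KL}(P_0\|P_z)$ are at most $4M\delta^2$.

To show that a learner fails, it suffices to find a prior on indices such that Assumption 4.1 holds and
$$\mathbb E[\rho^*-\rho(\hat\pi)]\ge1/8.\tag{6.2}$$
Indeed, $\rho^*-\rho(\hat\pi)$ then exceeds $1/16$ with probability at least $1/16>0.05$, and part (c) applies.

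**Step (ii). Bumps and gates.** Fix $t,\beta,\omega$ with $t/(\beta\omega)=\nu$, and integers $b\ge0$ and $k\ge1$. Put $h=\delta^{1/(\beta\omega)}$, and suppose that $(b+1)h\le0.1$.

In the grid of mesh $h$ on $[0,1/2]^t$, choose $N_0\gtrsim\delta^{-\nu}/(b+1)$ nonoverlapping *blocks*. Block $i$ is a row of cubes $\Delta_{i,0},\dots,\Delta_{i,b}$, consecutive in the direction of increasing first coordinate. The *core* of a cube is the concentric cube with half the side length.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that has compact support in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Let $\Psi_{i,l}$ be $h^\beta$ times the $t$-fold tensor product of $\psi$, rescaled to $\Delta_{i,l}$. By scaling and disjointness of supports, every sum of distinct functions $\Psi_{i,l}$ has $\beta$-Hölder norm $O(1)$. Also fix a smooth $\Gamma:[0,1]\to[0,1]$ that equals $0$ on $[0,0.5]$, $2^{-1/\omega}$ on $[0.75,0.8]$, and $1$ on $[0.9,1]$.

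For a block $i$ and a *slab* $y\in\{0,\dots,k-1\}$, define the *context*
$$E_{i,y}=\big\{s:(s_1,\dots,s_t)\in\operatorname{core}\Delta_{i,0},\ \ ks_{t+1}-y\in[1/4,3/4]\big\}.$$
Let $\mathcal S_0$ be the union of these $N=kN_0$ sets, which have equal volume. For a table $\tau:\{0,\dots,k-1\}\to\{0,\dots,b\}$, define the *gate*
$$\Phi_\tau(s)=\Big(s_1+h\,(1-\chi_+(s_1))\sum_y\tau(y)\psi(ks_{t+1}-y),\ s_2,\dots,s_t\Big)\in[0,1]^t.$$
It maps $E_{i,y}$ into the core of $\Delta_{i,\tau(y)}$. Each of its components depends on at most two coordinates and has $\beta'$-Hölder norm $O(1+hbk^{\beta'})$, for any fixed $\beta'>0$.

**Step (iii). The hard families.** For Theorem 4.3(b), take $(t,\beta,\omega)=(t_{j_*},\beta_{j_*},\omega_{j_*})$, $b=1$ and $k=\lfloor|\mathcal A|/2\rfloor$. Assign to each slab its own pair of *candidate* actions. For each context, independently, draw $\theta(i,y)$ uniformly from the $J=2$ candidates of slab $y$. For a candidate $a$ of slab $y$, let $\tau_a$ be the indicator of $y$, and set
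$$G_a(z)=\Gamma(z_1)+\sum_{i:\,\theta(i,y)=a}\Psi_{i,1}(z),\qquad u(s,a)=G_a(\Phi_{\tau_a}(s))^{\omega}.$$
A leftover action has no bumps and $\tau_a=0$. Then $u$ is an index, and
$$u(s,a)=\delta\cdot\mathbf 1\{a=\theta(i,y)\}\qquad\text{for } s\in E_{i,y},\ a\in\mathcal A.\tag{6.3}$$

To verify Assumption 4.1, we write $F_V\circ u(\cdot,a)$ as a composition:

- Layers before $j_0$ copy the first $t+1$ coordinates, and layer $j_0$ applies $\Phi_{\tau_a}$.
- Layers between $j_0$ and $j_*$ copy the first $t$ coordinates, and layer $j_*$ applies $G_a$.
- Each later layer $j$ applies $z\mapsto z_1^{\min\{\beta_j,1\}}$.

Unused outputs are zero, and $F_V$ is absorbed into the last layer. The condition $\varepsilon\le c|\mathcal A|^{-\beta_{j_0}\beta\omega}$ gives $hk^{\beta_{j_0}}\le1$ and $2h\le0.1$. By Lemma 6.4(a), all Hölder norms are then bounded in terms of the architecture alone.

For Theorem 4.4, take $(t,\beta,\omega)=(r,\beta_1,1)$, $b=0$ and $k=1$, and drop the condition on $s_{t+1}$ from the contexts. All $J=|\mathcal A|$ actions are candidates, and
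$$u(s,a)=\Gamma(s_1)+\sum_{i:\,\theta(i,0)=a}\Psi_{i,0}(s).$$
For $\varepsilon\le c$, Assumption 4.1 and (6.3) again hold. In both families, $\mu$, $\sigma$ and the rewards do not depend on $\theta$.

**Step (iv). The information bound.** Fix a context $E$, and condition on $\theta$ at all other contexts. Draw $s$ uniformly from $E$, and then $\hat a\sim\hat\pi(\cdot|s)$.

Consider the reference model in which the bump for $\theta(E)$ is removed. In that model the data are independent of $\theta(E)$, so $\hat a=\theta(E)$ with probability at most $1/J$. On the support of $\sigma$, the true and reference models differ only on $E\times\{\theta(E)\}$, which has mass $\zeta/(N|\mathcal A|)$. By Lemma 6.4(d), the joint laws of $\theta(E)$, the data and $\hat a$ under the two models satisfy
$$\mathrm{KL}\le\frac{4M\delta^2n\zeta}{N|\mathcal A|}=\frac{16M^5\delta^2n}{H^4\phi^2N}.$$
Apply the variational inequality $\mathbb Eg\le\mathrm{KL}+\log\mathbb E_{\rm ref}\,e^g$ to $g=\log J\cdot\mathbf 1\{\hat a=\theta(E)\}$. This gives
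$$\mathbb P(\hat a=\theta(E))\le\frac{\mathrm{KL}+\log(2-1/J)}{\log J}\le\frac{\mathrm{KL}}{\log J}+\frac23.$$
If $n\le H^4\phi^2N\log J/(192M^5\delta^2)$, the right side is at most $3/4$. Averaging over contexts gives $\mathbb E\rho(\hat\pi)\le3/4$, while $\rho^*=1$. Thus (6.2) holds, and therefore
$$n^*(\varepsilon)\gtrsim k\log J\cdot\phi^2H^4M^{\nu-3}\varepsilon^{-2-\nu}.$$
Choose $M=2$ if $\nu\le3$, and $M=H$ otherwise. In the two families, $k\log J$ is of order $|\mathcal A|$ and $\log|\mathcal A|$, respectively. This proves both lower bounds. ∎

## 7 Conclusion

For gated compositional classes, the assumptions of FWXY lead to the sample complexity $\phi^2|\mathcal A|H^{\max\{4,1+\nu\}}\varepsilon^{-2-\nu}$. The structure that removes the ambient dimension from the rate also makes the cost of the action space quadratic, and adaptive sampling cannot in general lower that exponent.

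We have not closed the polylogarithmic gap at $\nu=3$. The exact dependence on $|\mathcal A|$ also remains open for ungated classes outside Theorem 4.4, and for learners with a simulator. Finally, we do not know whether a computationally practical method attains the optimal rate.

## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 6.1

By Assumption 4.1, the functions $f_1=\mathcal TV_f$, $f_2=f$, $f_3=\mathcal T(V_f^2)$ and $f_4=\mathcal T0$ all belong to $\mathcal G_0$. Moreover,
$$e_f=f_1-f_2,\qquad w_f=(f_3-f_4)/\gamma-(f_1-f_4)^2/\gamma^2.\tag{A.1}$$
Since $\gamma\ge1/2$, both expressions are $36$-Lipschitz on $[-1,1]^4$ in the maximum norm.

*General classes.* By (2.1), $\mathcal G_0$ contains an $(x/144)$-net whose log cardinality is $O(|\mathcal A|x^{-\nu})$. Let $\mathcal V_x$ consist of the functions $V_{\tilde f}$ with $\tilde f$ in the net. This gives (a).

Each quadruple of net elements defines a pair $(\tilde e,\tilde w)$ through (A.1). Let $\mathcal U_x$ consist of all sets
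$$\{\varsigma\tilde e\ge3x/4,\ \tilde w\le\tilde v\},$$
where $\tilde v$ is a multiple of $x/2$ in $(0,2]$. Some quadruple approximates both $e_f$ and $w_f$ uniformly within $x/4$. Choosing $\tilde v\in[v+x/4,v+3x/4]$ gives (b).

*Hölder classes with $\beta_1\le1$.* Taking a maximum preserves a bound on the $\beta_1$-Hölder seminorm. So $\{V_f:f\in\mathcal G_0\}$ contains an $(x/8)$-net of log cardinality $O(x^{-\nu})$, which we take as $\mathcal V_x$.

Partition $\mathcal S$ into $O(x^{-\nu})$ cubes on which every member of $\mathcal G$ oscillates by at most $x/144$. Let $\mathcal U_x$ consist of the unions of sets $\Delta\times\{a\}$ that use each cube $\Delta$ at most once. Then $\log|\mathcal U_x|\lesssim x^{-\nu}\log|\mathcal A|$.

For each cube that meets $\operatorname{pr}\{\varsigma e_f>x,\ w_f\le v\}$, select one action that witnesses this. By (A.1), $e_f(\cdot,a)$ and $w_f(\cdot,a)$ oscillate by at most $x/4$ on each cube. The resulting union therefore satisfies (b). ∎

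### A.2 Proof of Lemma 6.2

The contraction $f\mapsto\mathcal TV_f$ preserves the closed set $\mathcal G_0$, so $Q^*\in\mathcal G_0$. Since $\mathbb E[Z_i(Q^*)|X_i]=0$, the exponential of each test statistic at $Q^*$ has mean one. By Markov's inequality, each test at scale $x$ rejects $Q^*$ with probability at most $e^{-\ell_x}$.

For $U\in\mathcal U_x$, $V\in\mathcal V_x$, $\eta\in\mathcal L_x$ and $\varsigma=\pm1$, define
$$\xi_i(V)=R_i+\gamma V(S_i')-\mathcal TV(X_i),\qquad y_i=\eta\,\mathbf 1_U(X_i)\,[\varsigma\xi_i(V)+x/4].$$
We have $|y_i|\le1/2$. Markov's inequality for $\prod_i(1+y_i)^{-1}$ shows that, with probability at least $1-e^{-\ell_x}$,
$$\sum_i\log(1+y_i)\ge-n\log\mathbb E\big[(1+y_1)^{-1}\big]-\ell_x.\tag{A.2}$$
The failure probabilities of both kinds sum to at most $\sum_xx/40=0.05$. Assume from now on that no failure occurs.

Fix an accepted $f$ and $x,\varsigma,v$ as in the statement, and take $V$ and $U$ from Lemma 6.1. For $X_i\in U$,
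$$\varsigma Z_i(f)=\varsigma\xi_i(V_f)+\varsigma e_f(X_i)\ge\varsigma\xi_i(V)+x/4.$$
Since $f$ is accepted, the left side of (A.2) is at most $\ell_x$.

Given $X_i$, with $X_i\in U$, the variable $\xi_i(V)$ is centered and has standard deviation at most $1/H+\sqrt{2v}+x/8$. Using $\max\{x,H^{-2}\}\le v$, we obtain
$$\mathbb Ey_1=\eta x\,\sigma(U)/4,\qquad\mathbb Ey_1^2\le12\eta^2v\,\sigma(U).$$
Choose a dyadic $\eta\in[x/(384v),x/(192v)]$, which belongs to $\mathcal L_x$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
$$\mathbb E\big[(1+y_1)^{-1}\big]\le1-\eta x\,\sigma(U)/8.$$
Now (A.2) gives $n\eta x\,\sigma(U)/8\le2\ell_x$, and hence $\sigma(U)\le6144\,v\ell_x/(nx^2)$. ∎

### A.3 Proof of Lemma 6.3

(a) For every policy, $Q^\pi-f=e_f+\gamma P(V^\pi-V_f)$. If $\pi$ is below $f$, then $V^\pi-V_f\le\pi(Q^\pi-f)$. Iterating these two relations gives
$$\int\gamma P(V^\pi-V_f)\,\mathrm d\mu\le\int e_f\,\mathrm dd^\pi.$$
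The reverse inequality holds if $\pi$ is above $f$. Subtract the two, and use $Q^{\pi_1}-Q^{\pi_2}=\gamma P(V^{\pi_1}-V^{\pi_2})$.

(b) Put $(g,G)=(1-f,1-V_f)$ if $\pi$ is below $f$, and $(g,G)=(1+f,1+V_f)$ otherwise. Both functions take values in $[0,2]$, and $\pi g\ge G$. Jensen's inequality gives $\pi(g^2)\ge G^2$. Also $|PG-g|=|PV_f-f|\le|e_f|+2/H$, so
$$w_f=P(G^2)-(PG)^2\le P(G^2)-g^2+4|e_f|+8/H.$$
Let $a_m\in[0,4]$ be the mean of $G^2$ at the state at time $m$. For $m\ge1$,
$$\mathbb Ew_f(Y_m)\le a_{m+1}-a_m+4\,\mathbb E|e_f(Y_m)|+8/H.$$
Multiply by $\gamma^m$ and sum. The claim follows from
$$\sum_{m\ge1}\gamma^m(a_{m+1}-a_m)\le(1-\gamma)\sum_{m\ge2}\gamma^{m-1}a_m\le4.$$

(c) Follow $\pi$ before time $m$. At time $m$, choose an action that places the pair in $U$ whenever the state lies in $\operatorname{pr}U$. The Cauchy–Schwarz inequality for this sequence of policies gives $\mathbb P(Y_m\in B)\le\kappa(m)\sqrt{\sigma(U)}$.

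Put $z_m=\gamma^m\mathbb P(Y_m\in B)\in[0,1]$. By Assumption 4.2, $\sum_mmz_m\le H^2\phi\sqrt{\sigma(U)}$. Finally,
$$\sum_mz_m\le\sum_mmz_m,\qquad\Big(\sum_mz_m\Big)^2\le2\sum_mz_m\sum_{l\le m}z_l\le2\sum_mmz_m.\qquad∎$$

### A.4 Proof of Lemma 6.4

For every $z\ge0$, $P_z$ is a probability measure, because $1-1/M-z\ge1/4$ wherever $\chi_0(z)>0$.

(a) Take $F_V(z)=\chi_+(z)/H+\gamma\int V\,\mathrm dP_z$. This is a linear combination, with bounded coefficients, of the fixed functions $\chi_0$, $\chi_-$, $\chi_+$ and $z\chi_0(z)$.

(b) The sets $\mathcal S_\pm$ are absorbing. Under any sequence of policies, the state at time $m$ is a mixture of $\lambda_0,\lambda_-,\lambda_+$, with weight at most $(1-1/M)^m$ on $\lambda_0$. Hence
$$\kappa(m)\le\sqrt{|\mathcal A|}\,\big[2+(1-1/M)^m\zeta^{-1/2}\big].$$
Since $\sum_mm(1-1/M)^m\le M^2$, the left side in Assumption 4.2 is at most $2\sqrt{|\mathcal A|}+\phi/2\le\phi$.

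(c) Every policy has value $1$ on $\mathcal S_+$ and $0$ on $\mathcal S_-$. Integrating the Bellman equation against $\lambda_0$ gives $\int V^\pi\mathrm d\lambda_0=\Upsilon(\rho(\pi))$, where
$$\Upsilon(\rho)=\frac{\gamma/(2M)+\gamma\delta\rho}{1-\gamma+\gamma/M+\gamma\delta\rho},\qquad\Upsilon'(\rho)=\frac{\gamma\delta\,[1-\gamma+\gamma/(2M)]}{(1-\gamma+\gamma/M+\gamma\delta\rho)^2}.$$
The numerator of $\Upsilon'$ is at least $\delta/(4M)$ and its denominator is at most $(2.5/M)^2$. So $\Upsilon'\ge\delta M/25$. On the support of $\mu$,
$$Q^*-Q^\pi=\gamma\Big(1-\frac1M-u\Big)\int(V^*-V^\pi)\,\mathrm d\lambda_0\ge\frac18\big[\Upsilon(\rho^*)-\Upsilon(\rho(\pi))\big].$$
The claim follows from $\delta M/200=16\varepsilon$.

(d) We have $\chi_0=1$ on $[0,\delta]$. The two laws differ only in the weights of $\lambda_0$ and $\lambda_+$, which are at least $1/4$ and $1/(2M)$. In either order, $\mathrm{KL}\le\chi^2\le(4+2M)\delta^2\le4M\delta^2$. ∎

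## B Proof of Theorem 5.1

We hide the useful slab of each action separately in every block. Its address is stored as $D$ digits, and a query is informative only when all the digits match.

**Step (i). Construction.** Use Steps (i) and (ii) of §6.2 with
$$M=H,\qquad(t,\beta,\omega)=(1,1/\nu,1),\qquad b=\lfloor|\mathcal A|^{1/D}\rfloor,\qquad k=b^D.$$
Then $64\le2^{-D}|\mathcal A|\le k\le|\mathcal A|$. The condition on $\varepsilon$ ensures that $hbk^2\le1$, $(b+1)h\le0.1$ and $D\delta\le1/4$.

Let $\tau_j(y)\in\{1,\dots,b\}$ be one plus the $j$-th base-$b$ digit of $y$. Call $k$ of the actions *active*. For each active $a$ and each block $i$, draw an independent uniform slab $\theta(a,i)$. Define
$$G_0=\Gamma+\sum_i\Psi_{i,0},\qquad G_{a,j}=\sum_i\Psi_{i,\tau_j(\theta(a,i))},$$
$$u(s,a)=\Big[G_0(s_1)+\sum_{j=1}^DG_{a,j}(\Phi_{\tau_j}(s))-D\delta\Big]_+,$$
with $G_{a,j}=0$ for inactive actions.

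For $s_1>1/2$, we have $u=[\Gamma(s_1)-D\delta]_+$, which does not depend on $\theta$. On $E_{i,y}$, we have $u=\delta\cdot\mathbf 1\{\theta(a,i)=y\}$ for active $a$, and $u=0$ otherwise. So $u$ is an index, and
$$\mathbb E\rho^*=1-(1-1/k)^k>5/8.$$

Assumption 4.1 holds with the following four layers. The first computes $s_1$ and the $D$ gates. The second applies $G_0$ and the $G_{a,j}$. The third averages. The fourth applies $z\mapsto F_V([(D+1)z-D\delta]_+)$.

**Step (ii). Each query tests one address.** Say that a query $(s,a)$, with $a$ active, is *attached* to $(a,i,y)$ if $s_1$ is interior to $\Delta_{i,0}$ and $\Phi_{\tau_j}(s)$ is interior to $\Delta_{i,\tau_j(y)}$ for every $j$. A query is attached to at most one triple, and this triple does not depend on $\theta$.

If $s_1\le1/2$, each of the $D+1$ summands in $u$ lies in $[0,\delta]$. Thus $u\le\delta$, and $u>0$ only if all the summands are positive. In that case $s_1$ is interior to some $\Delta_{i,0}$, and the gates keep it inside block $i$. Hence the query is attached to $(a,i,\theta(a,i))$.

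Consequently, the response to an unattached query does not depend on $\theta$. The response to a query attached to $(a,i,y)$ depends on $\theta$ only through whether $\theta(a,i)=y$.

**Step (iii). The information bound.** Let $\bar\pi(a|i,y)$ be the average of $\hat\pi(a|\cdot)$ over $E_{i,y}$. Then $\rho(\hat\pi)$ is the average of $\bar\pi(a|i,\theta(a,i))$ over the $kN_0$ pairs $(a,i)$.

Put $n_0=8n/(kN_0)$. Call a pair *light* if $\sum_y\bar\pi(a|i,y)\le8$ and at most $n_0$ queries are attached to triples $(a,i,\cdot)$. The sums $\sum_y\bar\pi(a|i,y)$ total at most $kN_0$, and there are $n$ queries. So at most a quarter of the pairs are not light.

Fix $(a,i)$ and condition on the other entries of $\theta$. Stop the learner just before it would exceed $n_0$ queries attached to this pair. The variables
$$Z_y=\bar\pi(a|i,y)\cdot\mathbf 1\{(a,i)\text{ is light}\}\in[0,1]$$
are determined by the stopped run, and $\sum_yZ_y\le8$.

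Let $\mathbb P_y$ be the law of the stopped run when $\theta(a,i)=y$. Let $\mathbb P_\circ$ be its law when the bumps of block $i$ are removed from every $G_{a,j}$. If $n_y$ counts the queries attached to $(a,i,y)$, then Step (ii), the chain rule and Lemma 6.4(d) give
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_y)\le4H\delta^2\,\mathbb E_\circ n_y.$$
Since $\sum_yn_y\le n_0$, the inequalities of Pinsker and Jensen yield
$$\frac1k\sum_y\mathbb E_yZ_y\le\frac8k+\sqrt{\frac{2H\delta^2n_0}k}\le\frac14\qquad\text{whenever}\quad n\le\frac{k^2N_0}{1024H\delta^2}.$$
For such $n$, we get $\mathbb E\rho(\hat\pi)\le1/4+1/4$, so (6.2) holds. Finally,
$$\frac{k^2N_0}{H\delta^2}\gtrsim\frac{k^2\delta^{-2-\nu}}{bH}\gtrsim|\mathcal A|^{2-1/D}H^{1+\nu}\varepsilon^{-2-\nu}.\qquad∎$$

## C Proof of Theorem 5.2

*Upper bound.* The value of a matrix game is $1$-Lipschitz in the maximum norm of its entries. Hence the general case of Lemma 6.1, and Lemmas 6.2 and 6.3, hold with the same proofs for joint actions and joint policies. The argument of §6.1 gives $\mathcal E_{\hat f}(\pi)\le\varepsilon/2$ for every joint policy below or above $\hat f$.

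Let $(\hat\pi,\hat\pi')$ be equilibrium policies for $\hat f$, and let $\pi^*$ be optimal for the maximizer. Then $(\pi^*,\hat\pi')$ is below $\hat f$, and $(\hat\pi,\mathrm{br})$ is above $\hat f$. Since
$$0\le Q^*-Q^{\hat\pi,\mathrm{br}}\le Q^{\pi^*,\hat\pi'}-Q^{\hat\pi,\mathrm{br}},$$
Lemma 6.3(a) bounds the loss by $\varepsilon$.

*Lower bound.* Follow §6.2 with the joint action set, $b=2$ and $k=\lfloor|\mathcal A|/2\rfloor\cdot|\mathcal B|$. Divide the rows into pairs, and assign to each slab a distinct combination of a pair of rows and a column. Draw $\theta(i,y)$ uniformly from the pair of slab $y$.

For a joint action $(a,a')$, set $\tau_{a,a'}(y)=2$ if the column of $y$ is not $a'$. Otherwise, set it to $1$ if $a$ belongs to the pair of $y$, and to $0$ if not. At most one slab $y$ receives the value $1$. With that slab, define
$$G_{a,a'}(z)=\Gamma(z_1)+\sum_i\Psi_{i,2}(z)+\sum_{i:\,\theta(i,y)=a}\Psi_{i,1}(z),$$
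omitting the last sum if there is no such slab. Let $u(s,a,a')=G_{a,a'}(\Phi_{\tau_{a,a'}}(s))^\omega$. Both assumptions hold as before.

On $E_{i,y}$, the index equals $\delta\cdot\mathbf 1\{a=\theta(i,y)\}$ in the column of $y$, and $\delta$ in every other column. Playing the row $\theta(i,y)$ secures the index $\delta$, so $\int V^*\mathrm d\lambda_0\ge\Upsilon(1)$. By playing the column of the current slab, the opponent holds $\hat\pi$ to $\Upsilon(\rho)$, where $\rho$ is the probability that $\hat\pi$ selects the correct row. As in Lemma 6.4(c), the loss is at least $16\varepsilon(1-\rho)$.

Step (iv) of §6.2 now applies with $J=2$ and $k\asymp|\mathcal A||\mathcal B|$. ∎
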